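# A MATRIX SMOOTHING PHASE RETRIEVAL ALGORITHM FOR QUADRATIC SYSTEMS WITH A STABLE LIFT UNDER ARBITRARY SAMPLING DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Matrix Smoothing Phase Retrieval (MSPR) algorithm is introduced to recover a signal $x\in\mathbb R^n$ or $\mathbb C^n$ from magnitudes $|a_k^Hx|$, when the unit sampling vectors follow an arbitrary distribution. The only structural assumption is a known bound $\kappa$ on the noise amplification at $x$ of the amplitude form of PhaseLift, when that convex program is given the entire distribution. With high probability, $O(n\kappa^2\log^4(n\kappa))$ independent measurements, drawn once, then suffice for MSPR to converge linearly from the origin, down to an error of order $\kappa$ times the noise level. Up to logarithmic factors, each halving of the error costs $\kappa^5$ products with the measurement matrix, and the number of measurements is optimal in the worst case. The same convergence holds for a deterministic system under any distribution on its equations that satisfies the bound $\kappa$. In the noiseless case this distribution need not be known. As an application, a fixed signal is recovered from $O(\log n)$ random coded diffraction patterns in nearly linear time.

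*Index Terms*— Phase retrieval, Smoothing function, Sampling distribution, PhaseLift.

## 1. INTRODUCTION

Phase retrieval is the reconstruction of a signal from the magnitudes of linear measurements. The convex relaxation PhaseLift [2] applies to any measurement system, but its unknown is an $n\times n$ matrix. Gradient and Kaczmarz methods [3, 4, 5] work with vectors, but their guarantees are tied to particular random models. The Stochastic Smoothing Phase Retrieval (SSPR) algorithm of Pinilla, Bacca, Tourneret and Arguello [1] is of the second kind. It replaces $|a_k^Hz|$ by $\sqrt{|a_k^Hz|^2+\mu^2}$ and draws Gaussian equations uniformly. Its authors ask for a cheaper rule to update $\mu$, and for the effect of the distribution from which equations are drawn. For linear systems, one condition number describes that effect [6].

Several works go beyond the Gaussian model. Sample bounds for PhaseLift follow from moment and small-ball conditions [7]. Wirtinger flow converges under a deterministic near-isometry condition [8]. Under an $\ell_1$ sharpness condition, vector methods converge from a good initial point [9, 10], and restarted mirror descent converges globally using full matrices [11]. Sketched conditional gradient saves memory but has a sublinear rate [12]. Stability of the lifted problem can give benign overparameterized landscapes [13, 14], which does not by itself bound a running time. Coded diffraction patterns illustrate the remaining gap. PhaseLift succeeds with $O(\log n)$ masks [14, 15], whereas the recent Gauss–Newton guarantee without resampling uses $O(\log^6n)$ masks [16].

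This paper shows that least-squares stability of the lifted amplitude problem, with constant $\kappa$, is enough on its own. It yields nearly the smallest possible number of measurements, global linear convergence and noise robustness. The running time is nearly linear whenever $\kappa$ is polylogarithmic. No isotropy, higher-moment bound, small-ball property, incoherence or initial estimate is required. Each stage of MSPR starts from the smoothing function of [1], learns a separate smoothing parameter for every equation, and ends by halving $\mu$. Unlike SSPR, it updates in sweeps over the drawn equations. No claim is made about SSPR itself.

Several tools are borrowed. The inner iteration is a matrix exponentiated gradient method [17], evaluated with random projections as in [18], and restarts appear in [11]. The covering argument uses mistake bounds as in [19, 20], and the summation over level sets is in the spirit of [21]. Reweighting equations under a spectral constraint comes from semi-random recovery [22, 23]. The new ingredients are Theorems 3.2 and 3.3, two estimates that hold for every system and lose nothing as $\mu\to0$.

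## 2. PROBLEM STATEMENT

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $n\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The letters $C,c$ denote positive absolute constants. Signals are compared in the distance

$$d(u,v)=\min_{\gamma\in\mathbb F,\ |\gamma|=1}\|\gamma u-v\|. \tag{1}$$

The signal $x\in\mathbb F^n\setminus\{0\}$ is fixed. The data are vectors $a_1,\dots,a_m$ and numbers $q_k\ge0$ that approximate $|a_k^Hx|$. The noise is arbitrary and may depend on $x$ and on all the $a_k$. Each equation is scaled so that $\|a_k\|=1$, and $A$ is the matrix with rows $a_k^H$.

The amplitude cost is $\sum_k(|a_k^Hz|-q_k)^2$. Replacing $zz^H$ by a matrix $X\succeq0$ gives the amplitude form of PhaseLift,

$$\min_{X\succeq0}\ \mathbb E\Big[\big(\sqrt{a^HXa}-q(a)\big)^2\Big], \tag{2}$$

where $a$ follows a distribution $P$ on the unit sphere and $q(a)$ is its measurement. This program is convex. Its estimate is a *principal component* of a minimizer, that is, a vector $\sqrt{\lambda_{\max}(X)}\,v$ with $v$ a unit leading eigenvector. The distribution $P$ may be continuous, or it may be given by probabilities $p_1,\dots,p_m$ on a finite system. The misfit of $X$ is the function

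$$g_X(a)=\sqrt{a^HXa}-|a^Hx|. \tag{3}$$

## 3. MATRIX SMOOTHING PHASE RETRIEVAL ALGORITHM

**Definition 3.1.** *Lifted condition number:* Let $B=1/\|\mathbb E\,aa^H\|\in[1,n]$ and $\|g\|_P^2=B\,\mathbb E\,g(a)^2$. The number $\kappa(x,P)$ is the smallest $\kappa$ such that

$$d(u,x)\le\kappa\,\|g_X\|_P \tag{4}$$

for every $X\succeq0$ and every principal component $u$ of $X$.

Taking $X=0$ shows that $\kappa(x,P)\ge1$. This number does not change when $x$ is rescaled. Section 4.2 shows that it is the noise amplification of (2), up to a factor of two.

**Definition 3.2.** *Admissible weights:* A vector $\omega\in[0,\infty)^m$ is admissible if $\sum_k\omega_ka_ka_k^H\preceq I$. We write $\|f\|_\omega^2=\sum_k\omega_k|f_k|^2$.

Every distribution $p$ on the equations gives the admissible weights $Bp$. For admissible $\omega$, any matrix $M$ and any vector $f$,

$$\sum_k\omega_k\|M^Ha_k\|^2\le\|M\|_F^2,\qquad \Big\|\sum_k\omega_kf_ka_k\Big\|\le\|f\|_\omega. \tag{5}$$

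A stage of MSPR starts from an estimate $z$ and a radius $\mu$. Put $\Lambda=100\log(2n)$ and $\sigma=\mu\sqrt\Lambda$. The signal is sought in the form $z+\sigma\xi$. On $\mathbb F^{1+n}$, with first basis vector $e_0$, define

$$\hat a_k=\begin{pmatrix}z^Ha_k/\sigma\\ a_k\end{pmatrix},\qquad Q_k=\hat a_k\hat a_k^H-\frac{q_k^2}{\sigma^2}\,e_0e_0^H. \tag{6}$$

The $k$th equation says that the quadratic form $Q_k$ vanishes at $(1,\xi)$.

For a Hermitian matrix $R$ with $y=Re_0\ne0$, define a vector $h(R)$ and a matrix $F(R)$ by

$$\begin{pmatrix}1\\ h(R)\end{pmatrix}=\frac{Ry}{\|y\|^2},\qquad \begin{pmatrix}0\\ F(R)\end{pmatrix}=\frac{R}{\|y\|}\Big(I-\frac{yy^H}{\|y\|^2}\Big). \tag{7}$$

The state of a stage is a Hermitian matrix $H$. With $h$ and $F$ evaluated at $R=e^{H/2}$, it predicts the smoothed magnitudes

$$\sqrt{|a_k^H(z+\sigma h)|^2+\sigma^2\|F^Ha_k\|^2}. \tag{8}$$

Thus $\sigma\|F^Ha_k\|$ is the smoothing parameter of equation $k$.

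Algorithm 1 takes a bound $\kappa$, a number of stages $J$ and a failure probability $\delta\in(0,1/2)$. Let $\ell=\log(mn\kappa J/\delta)$ and

$$\eta=1/2000,\qquad T=\lceil C_0\kappa^2\Lambda\rceil,\qquad r=\lceil C_1T\ell\rceil, \tag{9}$$

where $C_0$ and then $C_1$ are chosen as large absolute constants.

The exponential is replaced by a real polynomial $\pi$ with $|\pi(\lambda)-e^{\lambda/2}|\le c/\sqrt{nT}$ on $[-T,1]$, for a small $c$. By [24, Theorem 4.1], $e^{-\lambda}$ can be approximated within $\epsilon$ on $[0,b]$ with degree $O(\sqrt{\max\{b,\log(1/\epsilon)\}\log(1/\epsilon)})$. Hence $\pi$ can be taken of degree $O(\sqrt{T\ell})$.

---

**Algorithm 1** MSPR: Matrix Smoothing Phase Retrieval

1. **Input:** Data $\{(a_k,q_k)\}_{k=1}^m$, parameters $\kappa,J,\delta$, and $\mu_0\ge\|x\|$.
2. Set $z=0$ and $\mu=\mu_0$.
3. **for** $j=1:J$ **do**
4. &emsp;Set $\sigma=\mu\sqrt\Lambda$ and $H=\mathrm{diag}(0,-\log(\Lambda n)I_n)$.
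5. &emsp;**for** $t=1:T$ **do**
6. &emsp;&emsp;Draw $\Omega\in\mathbb F^{(1+n)\times r}$ with independent centered Gaussian entries of variance $1/r$.
7. &emsp;&emsp;Set $Z_t=[\,z+\sigma h(\pi(H)),\ \sigma F(\pi(H))\Omega\,]$ and $\varphi_k=\|Z_t^Ha_k\|$.
8. &emsp;&emsp;Choose admissible weights $\omega^t$ and set $\epsilon_t=\|\varphi-q\|_{\omega^t}$.
9. &emsp;&emsp;Set $H\leftarrow H-\eta\sum_k\omega^t_k\,\dfrac{\varphi_k-q_k}{\varphi_k+q_k}\,Q_k$, with $0/0=0$.
10. &emsp;**end for**
11. &emsp;Let $u$ be a principal component of $Z_tZ_t^H$, for a $t$ minimizing $\epsilon_t$.
12. &emsp;If $d(u,z)\le2\mu$, set $z=u$. In either case set $\mu\leftarrow\mu/2$.
13. **end for**
14. **return:** $z$

---

If (7) is undefined in some round, the stage leaves $z$ unchanged. The matrix $H$ is never formed. It is stored through the $m$ accumulated coefficients of the $Q_k$, so a product with $H$ needs one product with $A$ and one with $A^H$.

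### 3.1. Initialization

MSPR starts at the origin. Overestimating $\|x\|$ by a factor $K$ adds only $\log_2K$ stages.

At the beginning of every stage, (8) equals $\sqrt{|a_k^Hz|^2+\mu^2/n}$. This is the smoothing function of [1], written for unit sampling vectors.

### 3.2. Convergence Conditions

The proof has two parts. A stage must reduce the misfit to a small multiple of its radius, and a small misfit on the drawn equations must imply a small misfit under $P$. The second part rests on the following lemma.

**Lemma 3.1.** *Let $a_1,\dots,a_m$ be unit vectors and $0<\theta\le1$. There is a set $\mathcal N\subset\mathbb F^m\times[0,\infty)^m$ with*

$$\log|\mathcal N|\le C\theta^{-2}\log(2n)\log(2m)$$

*and the following property. If $\|h\|\le1$, $W\succeq0$ and $\operatorname{tr}W\le1$, then some $(v,s)\in\mathcal N$ satisfies $|a_k^Hh-v_k|\le\theta$ and $|\sqrt{a_k^HWa_k}-s_k|\le\theta$ for all $k$.*

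*Proof.* See Appendix A. □

Neither of the next two theorems assumes stability.

**Theorem 3.2.** *(Misfit reduction): Suppose that a stage starts with $\|z-x\|\le\mu$. Let the admissible weights be chosen in any way, provided that $\|q-|Ax|\|_{\omega^t}\le\sigma/\sqrt T$ for all $t$. Then, with probability at least $1-\delta/(4J)$,*

$$\min_t\epsilon_t\le\frac{90\,\sigma}{\sqrt T},\qquad \max_t\|Z_t-[x,0]\|_F\le2\sigma. \tag{10}$$

*Proof.* See Appendix B. □

**Theorem 3.3.** *(Sampling at all scales): Let $a_1,\dots,a_m$, $m\ge2$, be independent draws from any distribution $P$ on the unit sphere. With probability at least $1-\delta$, every matrix $Z$ with $n$ rows satisfies, for $X=ZZ^H$,*

$$\mathbb E\,g_X(a)^2\le\frac{171}{m}\sum_{k=1}^mg_X(a_k)^2+\frac{C\log^3(nm/\delta)}{m}\,\|Z-[x,0]\|_F^2. \tag{11}$$

*Proof.* See Appendix C. □

Costs are counted in exact arithmetic, with the usual cost for a singular value decomposition. Let $\mathcal T_A\ge m+n$ bound the cost of a product with $A$ or $A^H$.

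**Theorem 3.4.** *(Global linear convergence): Consider any of the following settings.*

- *(a) The $a_k$ are independent draws from a distribution $P$ with $\kappa(x,P)\le\kappa$, and*
$$m\ge CB\kappa^2\log^4(n\kappa/\delta). \tag{12}$$
*The weights are $\omega^t_k=\omega_k=B/(2m)$.*
- *(b) The $a_k$ are fixed, and a given distribution $p$ on them satisfies $\kappa(x,p)\le\kappa$. The weights are $\omega^t=\omega=Bp$.*
- *(c) The $a_k$ are fixed, and some unknown distribution $p$ on them satisfies $\kappa(x,p)\le\kappa$. The weights $\omega^t$ maximize $\|\varphi-q\|_\omega^2$ over admissible $\omega$, within a factor of four.*

*Let $\nu=\|q-|Ax|\|_\omega$ in (a) and (b). In (c), let $\nu$ be the maximum of this quantity over admissible $\omega$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$d(z,x)\le2^{-J}\mu_0+C\kappa\nu. \tag{13}$$

*In (a) and (b), the algorithm takes $O(J\kappa^5\ell^4\,\mathcal T_A)$ operations and stores $O(m+n\kappa^2\ell^2)$ numbers besides $A$. In (c), it takes $O(J\kappa^5\ell^{C}mn)$ operations.*

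*Proof.* In (a), the matrix Chernoff inequality [25] gives $\|\sum_ka_ka_k^H\|\le2m/B$, except with probability $n(e/4)^{m/B}\le\delta/4$. The weights are then admissible. We also work on the event of Theorem 3.3, applied with $\delta/4$. If the constant in (12) is large compared with $C_0$, then $B\log^3(4nm/\delta)/m\le1/T$.

Call a stage *regular* if $\nu\le\sigma/\sqrt T$. Suppose that a regular stage starts with $d(z,x)\le\mu$. Multiply $x$ by a unit scalar so that $\|z-x\|\le\mu$. This does not affect (11), since $Z$ can be multiplied by the same scalar. Apply Theorem 3.2, and let $X=Z_tZ_t^H$ for the round selected in Line 11.

- In (b), the triangle inequality gives $\|g_X\|_P\le\epsilon_t+\nu\le91\sigma/\sqrt T$.
- In (c), the weights $Bp$ are admissible, so $\|g_X\|_P\le2\epsilon_t+\nu\le181\sigma/\sqrt T$.
- In (a), (10) and (11) give $\|g_X\|_P^2\le342(\epsilon_t+\nu)^2+C\sigma^2/T$.

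In every case, (4) yields $d(u,x)\le C\kappa\mu\sqrt{\Lambda/T}$, with $C$ independent of $C_0$. For large $C_0$ this is at most $\mu/2$, and Line 12 accepts $u$.

The regular stages come first, and initially $d(0,x)\le\mu_0$. If all stages are regular, induction gives $d(z,x)\le2^{-J}\mu_0$. Otherwise, the first irregular stage starts with $d(z,x)\le\mu\le C\kappa\nu$. By Line 12, the estimate then moves by at most $4\mu$ in total. A union bound over the stages proves (13).

A stage has $T$ rounds. Each applies a polynomial of degree $O(\sqrt{T\ell})$ to $r+2$ vectors, which gives $O(\kappa^5\ell^4)$ products per stage. Line 11 costs $O(nr^2)$. This proves the bounds for (a) and (b).

In (c), Line 8 is a packing semidefinite program: maximize $\sum_k\zeta_k$ subject to $\zeta\ge0$ and $\sum_k\zeta_kM_k\preceq I$. Here $M_k=a_ka_k^H/(\varphi_k-q_k)^2$, and equations with zero residual are omitted. For positive semidefinite $M_k$ given in factored form, the solver of [26] returns a feasible point of at least half the optimal value, with constant probability and in nearly linear time. Complex matrices are handled through their real representations.

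Run this solver $O(\ell)$ times. For each output, use the power method to bound $\|\sum_k\zeta_kM_k\|$ from above within a factor of two, and divide the output by that bound. The best result meets the requirement in (c). This holds in all rounds, except with probability $\delta/4$. □

The number of measurements in (12) does not depend on the target accuracy.

## 4. CONSEQUENCES AND EXAMPLES

This section examines sampling complexity, noise robustness and speed analytically. No simulations are reported. The following lemma helps to bound $\kappa(x,P)$.

**Lemma 4.1.** *Let $\|x\|=1$.*

*(i) If $X\succeq0$, $t\ge0$ and $\|X-xx^H\|\le t(1+t)$, then every principal component $u$ of $X$ satisfies $d(u,x)\le8t$.*

*(ii) If $K\ge1$ and $\|X-xx^H\|\le KB\,\mathbb E|a^H(X-xx^H)a|$ for all $X\succeq0$, then $\kappa(x,P)\le16K$.*

*Proof.* (i) Put $\theta=t(1+t)$. The second eigenvalue of $X$ is at most $\theta$, so $\|uu^H-xx^H\|\le2\theta$ and $\|uu^H-xx^H\|_F\le2\sqrt2\,\theta$. Choose the phase of $u$ so that $x^Hu\ge0$, and let $D=\|u-x\|$. Then

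$$\|uu^H-xx^H\|_F^2\ge\tfrac12D^2\|u+x\|^2,\qquad \|u+x\|\ge\max\{1,D\}.$$

Hence $D\max\{1,D\}\le4\theta\le8t\max\{1,t\}$, which gives $D\le8t$.

(ii) Let $\epsilon=\|g_X\|_P$. The Cauchy–Schwarz inequality gives $B\,\mathbb E|a^H(X-xx^H)a|\le\epsilon(2+\epsilon)$. Apply (i) with $t=2K\epsilon$. □

The hypothesis of (ii) is an $\ell_1$ sharpness condition of the type used in [11].

### 4.1. Sampling Complexity

Part (a) of Theorem 3.4 only needs a calculation under $P$. For example, let $P$ be a complex projective 3-design, so that $\mathbb E(aa^H)^{\otimes3}$ is the same as for the uniform distribution. This includes the normalized complex Gaussian design of [1], and $B=n$.

The matrix $D=X-xx^H$ has at most one negative eigenvalue, so its nuclear norm satisfies $\|D\|_*\le|\operatorname{tr}D|+2\|D\|$. Therefore

$$\mathbb E|a^HDa|^2=\frac{\|D\|_F^2+(\operatorname{tr}D)^2}{n(n+1)}\ge\frac{\|D\|_*^2}{10n^2}.$$

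Minkowski's inequality gives $\mathbb E|a^HDa|^3\le6\|D\|_*^3/n^3$. By Cauchy–Schwarz, $\mathbb E|a^HDa|\ge\|D\|_*/(600n)$. Thus $\kappa(x,P)\le C$ for every signal, and $O(n\log^4n)$ measurements suffice.

In general, the factor $B\kappa^2$ in (12) cannot be reduced.

**Proposition 4.2.** *For every $\kappa\ge5$ there are a distribution $P$ with $B\ge2n/3$ and two unit signals $x^\pm$ with $\kappa(x^\pm,P)\le\kappa$ such that the following holds. Any estimator that uses $m\le n\kappa^2/42$ independent noiseless measurements has error at least $1/\sqrt2$, with probability at least $1/4$, for one of the two signals.*

*Proof.* Let $x^\pm=(e_1\pm e_2)/\sqrt2$ and $\alpha=21/\kappa^2$. With probability $\alpha/n$, draw $a$ uniformly from $\{x^+,x^-\}$. Otherwise draw it uniformly from $\{e_1,\dots,e_n\}$. Then $B\ge2n/3$. For $x=x^+$,

$$3\|g_X\|_P^2\ge\sum_i\big(\sqrt{X_{ii}}-|x_i|\big)^2+\alpha\,(x^-)^HXx^-.$$

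Put $\Delta^2=3\|g_X\|_P^2/\alpha$. The trace of $X$ on $x^\perp$ is at most $\Delta^2$, and $|\sqrt{\operatorname{tr}X}-1|\le\Delta$.

Let $u$ be a principal component. Since $uu^H\preceq X$, its projection on $x^\perp$ has norm at most $\Delta$. Also $\operatorname{tr}X\ge\|u\|^2\ge x^HXx\ge\operatorname{tr}X-\Delta^2$. Hence $\big||x^Hu|-1\big|\le(1+\sqrt2)\Delta$, and $d(u,x)^2\le7\Delta^2=\kappa^2\|g_X\|_P^2$. The case $x=x^-$ is symmetric.

With probability at least $1/2$, all draws are coordinate vectors. The two signals then give identical data, while $d(x^+,x^-)=\sqrt2$. □

For $n\ge3$, this example violates the hypothesis of Lemma 4.1(ii) for every $K$. To see this, take $X=(x+\epsilon e_3)(x+\epsilon e_3)^H$ and let $\epsilon\to0$. Condition (4) is therefore strictly weaker than $\ell_1$ sharpness.

### 4.2. Noise Robustness

Suppose that the noise in (2) has $\|\cdot\|_P$ norm $\nu$. Every minimizer satisfies $\|g_X\|_P\le2\nu$, so PhaseLift has error at most $2\kappa(x,P)\nu$. Conversely, any $X\succeq0$ is a minimizer for the data $q(a)=\sqrt{a^HXa}$, whose noise level is $\|g_X\|_P$.

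The worst-case noise amplification of (2) at $x$ thus lies between $\kappa(x,P)$ and $2\kappa(x,P)$. When it is run with $\kappa$ of that order, MSPR matches this amplification up to an absolute constant, by Theorem 3.4(b), for every finite system and every signal.

### 4.3. Speed of Convergence

A bound on $\kappa$ gives the amplitude cost no basin of attraction of fixed size. In $\mathbb R^2$, take the vectors $e_1,e_2,(e_1+e_2)/\sqrt2$ with equal probabilities, and $x=(1,\epsilon)$ with $0<\epsilon\le1$. The three matrices $a_ka_k^T$ span the symmetric matrices, so Lemma 4.1 bounds $\kappa(x,P)$ independently of $\epsilon$. Direct differentiation shows that $(1+\epsilon/2,-\epsilon/2)$ is nevertheless a strict local minimum of the amplitude cost. MSPR therefore uses the lifted variable at every scale.

Consider now coded diffraction patterns. Let $f_1,\dots,f_n$ be the unnormalized Fourier vectors, and let $D_1,\dots,D_L$ be diagonal masks. Their entries are independent copies of a symmetric variable $\chi$ with

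$$\mathbb E\chi^2=0,\qquad\mathbb E|\chi|^2=1,\qquad\mathbb E|\chi|^4=2,\qquad|\chi|\le M.$$

The $m=nL$ vectors $\phi_k$ are the vectors $D_l^Hf_i/\sqrt n$. Set $a_k=\phi_k/\|\phi_k\|$ and $p_k\propto\|\phi_k\|^2$. In this example constants may depend on $M$.

Cai, Jin, Wu and Xia [14, Theorem 2] prove that there are constants $0<L_1<L_2$ with the following property. For a fixed unit $x\in\mathbb C^n$, large $n$ and $L_1\log n\le L\le L_2\log n$, with probability at least $1-C/n$,

$$\|X-xx^H\|_F\le C\log^2n\,\Big(\frac nL\sum_k|\phi_k^H(X-xx^H)\phi_k|^2\Big)^{1/2}\quad\text{for all }X\succeq0. \tag{14}$$

This bound concerns intensities. Appendix D converts it into a bound for amplitudes.

**Corollary 4.3.** *In this setting, $\kappa(x,p)\le C\log^6n$ with probability at least $1-C/n$. Consequently, with probability at least $1-C/n$, MSPR attains*

$$d(z,x)\le2^{-J}\mu_0+C\nu\log^6n$$

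*from $O(\log n)$ masks, in $O(Jn\log^C(nJ))$ operations.*

*Proof.* The first claim is proved in Appendix D. The second is Theorem 3.4(b) with $\delta=1/n$, since the fast Fourier transform gives $\mathcal T_A=O(nL\log n)$. □

## 5. CONCLUSION

This paper showed that a finite lifted condition number suffices for globally linear and noise-stable phase retrieval under any sampling distribution. The distribution enters the guarantees only through $B$ and $\kappa$. The required number of measurements, $B\kappa^2$ up to logarithms, is optimal in the worst case. The smoothing parameter is simply halved after each stage.

The results do not cover systems that are stable among vectors but unstable after lifting. The constants were not optimized, and the power $\kappa^5$ in the running time is not claimed to be best possible. It remains open whether the same guarantees can be obtained with one update of cost $O(n)$ per equation.

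## A. PROOF OF LEMMA 3.1

*Proof.* We approximate $h$ and $W$ by short sequences of corrections and count the sequences.

Start with $h'=0$. If $|a_k^H(h-h')|>\theta$ for some $k$, choose $\gamma\in\{\pm1,\pm\mathrm i\}\cap\mathbb F$ with $\operatorname{Re}\bar\gamma a_k^H(h-h')>\theta/\sqrt2$, and add $\theta\gamma a_k/2$ to $h'$. This reduces $\|h-h'\|^2$ by at least $\theta^2/4$. There are at most $4/\theta^2$ corrections, each chosen among at most $4m$ possibilities.

For $W$, start with $G=-(\log n)I$ and consider

$$\Psi=\operatorname{tr}e^G-\operatorname{tr}(WG).$$

Initially $\Psi\le1+\log n$. Also $\Psi\ge0$ for every Hermitian $G$, because $\operatorname{tr}(WG)\le\max\{0,\lambda_{\max}(G)\}$.

Put $s=\sqrt{a_k^HWa_k}$ and $s'=\sqrt{a_k^He^Ga_k}$. If $|s'-s|>\theta$ for some $k$, subtract $\gamma a_ka_k^H$ from $G$, where

$$\gamma=\operatorname{sign}(s'-s)\,\frac{\theta}{4(s'+\theta)}.$$

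Use the Golden–Thompson inequality $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$, and $e^{-\gamma}\le1-\gamma+\gamma^2$. The change in $\Psi$ is at most

$$-\gamma(s'^2-s^2)+\gamma^2s'^2\le-\frac{\theta^2}8+\frac{\theta^2}{16},$$

since $s+s'\ge\max\{s',\theta\}\ge(s'+\theta)/2$. There are at most $16(1+\log n)/\theta^2$ corrections. Given the earlier ones, each is determined by an index and a sign.

Let $\mathcal N$ consist of the pairs $v_k=a_k^Hh'$, $s_k=\sqrt{a_k^He^Ga_k}$ produced by all sequences of at most these lengths. Counting the sequences gives the stated bound. □

## B. PROOF OF THEOREM 3.2

*Proof.* Divide $z,x,q$ and $Z_t$ by $\sigma$, so that $\sigma=1$. Then $\xi=x-z$ satisfies $\|\xi\|^2\le1/\Lambda$. Let $\hat x$ be the unit vector in the direction of $(1,\xi)$, and put

$$\alpha=\log\operatorname{tr}e^H,\qquad\beta=-\hat x^HH\hat x.$$

Jensen's inequality gives

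$$1\ge\frac{\hat x^He^H\hat x}{\operatorname{tr}e^H}\ge e^{-(\alpha+\beta)}, \tag{15}$$

so $\alpha+\beta\ge0$. Initially $0\le\alpha\le1/\Lambda$ and $\alpha+\beta\le(1+\log(\Lambda n))/\Lambda\le1/8$.

Within a round, write $\omega=\omega^t$ and $\rho=\varphi-q$. We prove by induction that every round satisfies

$$\alpha^+-\alpha\le\eta\Big(-\frac{\|\rho\|_\omega^2}8+\frac4T\Big),\qquad \beta^+-\beta\le\eta\Big(\frac{\|\rho\|_\omega^2}{16}+\frac{17}T\Big),\qquad\|H^+-H\|\le40\eta, \tag{16}$$

where $+$ denotes the value after Line 9.

*Step 1: Consequences of the earlier rounds.* Summing (16) over the completed rounds gives

$$\alpha+\beta+\frac\eta{16}\sum_t\epsilon_t^2\le\frac18+21\eta<\frac14. \tag{17}$$

It also gives $\alpha\le1/\Lambda+4\eta<1$ and $\beta\le1/8+1/4+17\eta<1$. Hence $|\alpha|<1$. Since $\lambda_{\max}(H)\le\alpha$ and $\log(\Lambda n)+40\eta T\le T$, the spectrum of $H$ lies in $[-T,1]$.

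Let $Y=e^H$. By (15), (17) and $\|e_0-\hat x\|\le\|\xi\|\le1/10$,

$$\frac{Y_{00}}{\operatorname{tr}Y}\ge\big(e^{-1/8}-1/10\big)^2\ge\frac12. \tag{18}$$

Let $h$ and $F$ be given by (7) at $R=Y^{1/2}$. Take a random vector $\zeta$ with mean $h$ and covariance $FF^H$. Then $Y/Y_{00}$ is the second moment matrix of $(1,\zeta)$, and (18) gives

$$\mathbb E\|\zeta\|^2=\|h\|^2+\|F\|_F^2\le1.$$

Define $b_k=a_k^Hz$, $v_k=b_k+a_k^H\zeta$ and $\psi_k=(\mathbb E|v_k|^2)^{1/2}$. Thus $\psi_k$ is the exact prediction (8). Let $s=\psi-\varphi$.

*Step 2: The error of the sketch.* We have $\|Y^{1/2}\|_F^2\le e$ and $\|Y^{1/2}e_0\|^2\ge1/(2e)$. On a fixed neighborhood of such matrices, the maps in (7) are Lipschitz in Frobenius norm with an absolute constant. For small $c$ in the definition of $\pi$, the values $\tilde h,\tilde F$ at $R=\pi(H)$ therefore satisfy

$$\|\tilde h-h\|+\|\tilde F-F\|_F\le\frac1{2\sqrt T}.$$

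For a fixed vector $y$ and $0<\theta<1$, Gaussian concentration gives $\big|\|\Omega^Hy\|-\|y\|\big|\le\theta\|y\|$, except with probability $2e^{-cr\theta^2}$. Apply this with $\theta=1/(4\sqrt T)$ to the vectors $\tilde F^Ha_k$ and to the $n$ columns of $\tilde F^H$. These do not depend on the current $\Omega$. By (9), all these bounds hold in all rounds of the stage, except with probability $\delta/(4J)$.

On this event, (5) shows that every admissible $\omega$ satisfies

$$\|s\|_\omega\le\|\tilde h-h\|+\|\tilde F-F\|_F+\theta\|\tilde F\|_F\le\frac1{\sqrt T}. \tag{19}$$

Moreover,

$$\|Z_t-[x,0]\|_F\le\|\xi\|+(1+\theta)\Big(1+\frac1{2\sqrt T}\Big)\le2.$$

This is the second claim in (10).

*Step 3: First-order terms.* Let $w_k=\rho_k/(\varphi_k+q_k)$ and $G=\sum_k\omega_kw_kQ_k$. Then

$$|w_k|\le1,\qquad|w_k|\max\{\varphi_k,q_k\}\le|\rho_k|,\qquad w_k(\varphi_k^2-q_k^2)=\rho_k^2.$$

Consequently, for $f\in\{\varphi_k,q_k\}$ and every $f'\ge0$,

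$$|w_k|f'\le|\rho_k|+|f'-f|,\qquad|w_k(f'^2-f^2)|\le|f'-f|\big(2|\rho_k|+|f'-f|\big). \tag{20}$$

Taking $f=\varphi_k$ and $f'=\psi_k$ gives

$$\frac{\operatorname{tr}(YG)}{Y_{00}}=\sum_k\omega_kw_k(\psi_k^2-q_k^2)\ge\tfrac12\|\rho\|_\omega^2-3\|s\|_\omega^2. \tag{21}$$

Taking $f=q_k$ and $f'=|a_k^Hx|$ gives

$$|\hat x^HG\hat x|\le\frac{2\|\rho\|_\omega}{\sqrt T}+\frac1T\le\frac{\|\rho\|_\omega^2}{16}+\frac{17}T.$$

This proves the second inequality in (16).

*Step 4: The norm of the update.* Put

$$\tau_k=\big||b_k|-q_k\big|+\big(\mathbb E|a_k^H\zeta|^2\big)^{1/2}.$$

By (5) and the noise assumption, $\|\tau\|_\omega\le3$. Since $|\rho_k|\le|s_k|+\tau_k$, we also have $\|\rho\|_\omega\le4$. Now

$$G=\sum_k\omega_kw_k\begin{pmatrix}|b_k|^2-q_k^2&\bar b_ka_k^H\\ b_ka_k&a_ka_k^H\end{pmatrix}.$$

Use (5), and (20) with $f=q_k$ and $f'=|b_k|$. The upper left entry has modulus at most $3(8+3)=33$. The off-diagonal block has norm at most $4+3=7$, and the lower right block has norm at most $1$. Hence $\|G\|\le40$, which is the third inequality in (16).

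*Step 5: The second-order term.* We have $\operatorname{tr}(YG^2)=Y_{00}\,\mathbb E\|G(1,\zeta)\|^2$, where

$$G\begin{pmatrix}1\\ \zeta\end{pmatrix}=\sum_k\omega_kw_k\begin{pmatrix}\bar b_kv_k-q_k^2\\ v_ka_k\end{pmatrix}.$$

By (5) and (20), the lower block has mean square norm at most $\sum_k\omega_kw_k^2\psi_k^2\le\big\||\rho|+|s|\big\|_\omega^2$. For the upper entry we claim that

$$|w_k|\big(\mathbb E|\bar b_kv_k-q_k^2|^2\big)^{1/2}\le5\tau_k(|\rho_k|+|s_k|). \tag{22}$$

If $|b_k|\le2\tau_k$, then $q_k\le3\tau_k$. The left side is at most $|w_k|(|b_k|\psi_k+q_k^2)$, and (22) follows from (20).

If $|b_k|>2\tau_k$, then $|b_k|\le2q_k$. Write $\bar b_kv_k-q_k^2=(|b_k|^2-q_k^2)+\bar b_ka_k^H\zeta$. The left side of (22) is then at most $3|w_k|q_k\tau_k\le3\tau_k|\rho_k|$. This proves the claim.

Minkowski's inequality, Cauchy–Schwarz and $\|\tau\|_\omega\le3$ now give

$$\frac{\operatorname{tr}(YG^2)}{Y_{00}}\le226\,\big\||\rho|+|s|\big\|_\omega^2\le452\big(\|\rho\|_\omega^2+\|s\|_\omega^2\big). \tag{23}$$

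*Step 6: Conclusion.* Since $\eta\|G\|\le1$, we have $e^{-\eta G}\preceq I-\eta G+\eta^2G^2$. Combine the Golden–Thompson inequality with (21), (23) and $452\eta\le1/4$ to obtain

$$\operatorname{tr}e^{H-\eta G}\le\operatorname{tr}Y+\eta Y_{00}\Big(-\tfrac14\|\rho\|_\omega^2+4\|s\|_\omega^2\Big).$$

Taking logarithms and using (18) and (19) gives the first inequality in (16). The induction is complete.

After $T$ rounds, (17) and $\alpha+\beta\ge0$ yield $\sum_t\epsilon_t^2\le4/\eta=8000$. Thus $\min_t\epsilon_t\le90/\sqrt T$. □

## C. PROOF OF THEOREM 3.3

*Proof.* Write $Z=[x+h,V]$ and $W=VV^H$. The case $Z=[x,0]$ is trivial. Otherwise, dividing $g_X$ by $\|Z-[x,0]\|_F$ gives a member of the class $\mathcal G$ of functions

$$g(a)=\sqrt{|a^H(\lambda x+h)|^2+a^HWa}-\lambda|a^Hx|,\qquad\lambda>0,\quad\|h\|^2+\operatorname{tr}W\le1.$$

All these functions satisfy $|g|\le1$. It suffices to prove (11) on $\mathcal G$, with the factor $\|Z-[x,0]\|_F^2$ replaced by one.

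*Step 1: Level sets.* Fix unit vectors $a_1,\dots,a_{2m}$ and $\theta\in(0,1]$. We construct a family $\mathcal E$ of subsets of $\{1,\dots,2m\}$ such that every $g\in\mathcal G$ has some $E\in\mathcal E$ with

$$\{k:|g(a_k)|>\theta\}\subseteq E\subseteq\{k:|g(a_k)|>\theta/2\}. \tag{24}$$

Apply Lemma 3.1 with accuracy $\theta/8$, and let $u_k=a_k^Hx$. For $(v,s)\in\mathcal N$ and $\lambda>0$, put

$$g'_k(\lambda)=\sqrt{|\lambda u_k+v_k|^2+s_k^2}-\lambda|u_k|,\qquad E=\{k:|g'_k(\lambda)|>3\theta/4\}.$$

Every $g\in\mathcal G$ is within $\theta/4$ of some $g'(\lambda)$ at all $2m$ points, so (24) holds.

To count these sets, fix $(v,s)$ and $k$. For $\gamma=\pm3\theta/4$, the equation $g'_k(\lambda)=\gamma$ implies

$$|\lambda u_k+v_k|^2+s_k^2=(\lambda|u_k|+\gamma)^2.$$

The quadratic terms cancel, so this equation is affine in $\lambda$. If it is an identity, then $|g'_k|\le|\gamma|$ for all $\lambda$, and $k$ never belongs to $E$. If it is not an identity for either sign, membership of $k$ can change at no more than two values of $\lambda$.

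Each $(v,s)$ therefore produces at most $8m+1$ sets, and

$$\log|\mathcal E|\le C\theta^{-2}\log(2n)\log(2m).$$

*Step 2: One level.* For $N\ge8$, let $\mathcal B$ be the event that some $g\in\mathcal G$ satisfies

$$m\,P(|g|>\theta)>8\,\#\{k\le m:|g(a_k)|>\theta/2\}+N. \tag{25}$$

Draw $m$ further independent vectors. Given a function satisfying (25), the Chernoff bound shows that, with probability at least $1-e^{-N/8}\ge1/2$, at least $mP(|g|>\theta)/2$ of the new vectors have $|g|>\theta$. In that case (24) gives a set $E\in\mathcal E$ with $n_1$ old and $n_2$ new vectors, where $n_2\ge4n_1+N/2$. In particular,

$$|E|\ge N/2,\qquad n_2-n_1\ge\tfrac35|E|.$$

Now fix the $2m$ vectors and the family $\mathcal E$, and exchange each pair $(a_k,a_{m+k})$ independently with probability $1/2$. This preserves the joint distribution of the two samples. For a fixed $E$, the difference $n_2-n_1$ is a sum of at most $|E|$ independent signs. By Hoeffding's inequality, the displayed conditions hold with probability at most $e^{-9N/100}$. Hence

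$$\mathbb P(\mathcal B)\le2e^{-9N/100}\max|\mathcal E|.$$

*Step 3: All levels.* Let $\theta_j=2^{-j}$ for $1\le j\le\lceil\log_2m\rceil$, and take $N_j=C\theta_j^{-2}\log^2(nm/\delta)$. With probability at least $1-\delta$, (25) fails at all these levels for all $g\in\mathcal G$. Then

$$\mathbb E g^2\le\frac1{m^2}+4\sum_j\theta_j^2P(|g|>\theta_j)\le\frac{32}m\sum_{k=1}^m\ \sum_{j:\,\theta_j<2|g(a_k)|}\theta_j^2+\frac{C\log^3(nm/\delta)}m.$$

The inner sum is at most $\frac{16}3g(a_k)^2$, and $32\cdot\frac{16}3<171$. □

## D. PROOF OF COROLLARY 4.3

*Proof.* Let $\Phi$ have rows $\phi_k^H$. Then $\|\Phi\|^2\le M^2L$. Hoeffding's inequality gives $\max_k|\phi_k^Hx|\le C\sqrt{\log n/n}$, except with probability $C/n$.

*Step 1: Small sets of rows.* Let $s=\lfloor cn/\log^6n\rfloor$. We show that, except with probability $C/n$,

$$\|\Phi_S\Phi_S^H-I\|\le\tfrac12\quad\text{for all row sets with }|S|\le s. \tag{26}$$

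The $(l,l')$ block of $\Phi\Phi^H-I$ equals $n^{-1}\sum_j\zeta_jv_jv_j^H$. Here the $v_j$ are Fourier vectors, with $\|v_j\|_\infty=1$ and $\sum_jv_jv_j^H=nI$. The $\zeta_j$ are independent, centered and bounded by $2M^2$.

Let $\|\cdot\|_{(s)}$ be the largest norm of a principal submatrix of size at most $s$. The Rudelson–Vershynin lemma [27], in the form [28, Lemma 12.36], states that for independent signs $\varepsilon_j$,

$$\mathbb E\Big\|\sum_j\varepsilon_jv_jv_j^H\Big\|_{(s)}\le C\sqrt s\,\log^2n\,\Big\|\sum_jv_jv_j^H\Big\|_{(s)}^{1/2}=C\sqrt{sn}\,\log^2n.$$

By symmetrization and contraction, the same bound holds with the real or imaginary parts of the $\zeta_j$ in place of the signs.

As a function of these real coefficients, the norm is convex. It is $\sqrt{sn}$-Lipschitz, because $\sum_j|v_j^Hy|^4\le sn$ for every $s$-sparse unit vector $y$. Talagrand's concentration inequality for convex Lipschitz functions thus extends the bound to all $L^2$ blocks, with the stated probability. The left side of (26) is at most $CL\sqrt{s/n}\log^2n$, which is at most $1/2$ for small $c$.

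*Step 2: Removing large rows.* Let $N$ be any matrix with $m$ rows $N_k$. Sort the rows by decreasing norm and split them into blocks of $s$. The Frobenius norms of all blocks after the first sum to at most $s^{-1/2}\sum_k\|N_k\|$. Applying (26) to each block gives

$$\|N\|_F\le2\|\Phi^HN\|_F+3s^{-1/2}\sum_k\|N_k\|.$$

The right side is the support function of the compact convex set

$$\{\Phi\Delta+E':\ \|\Delta\|_F\le2,\ \max_k\|E'_k\|\le3/\sqrt s\}.$$

That set therefore contains the Frobenius unit ball.

*Step 3: Amplitude stability.* Let $X=ZZ^H$ and

$$\epsilon^2=\sum_k\big(\|\phi_k^HZ\|-|\phi_k^Hx|\big)^2=\|\Phi\|^2\,\|g_X\|_P^2.$$

Write $\Phi Z=U+E$, where $\|U_k\|=|\phi_k^Hx|$ and $\|E\|_F=\epsilon$. By Step 2, $E=\Phi\Delta+E'$ with $\|\Delta\|_F\le2\epsilon$ and $\|E'_k\|\le3\epsilon/\sqrt s$. Also $\|E'\|_F\le C\sqrt L\,\epsilon$.

The matrix $Z'=Z-\Delta$ satisfies $\Phi Z'=U+E'$. Hence

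$$\big|\|\phi_k^HZ'\|^2-|\phi_k^Hx|^2\big|\le\frac{C(1+\epsilon)}{\sqrt s}\,\|E'_k\|.$$

By (14), $\|Z'Z'^H-xx^H\|\le K\epsilon(1+\epsilon)$ with $K=C\log^5n\ge1$. In particular, $\|Z'\|\le1+K\epsilon$. It follows that

$$\|X-xx^H\|\le K\epsilon(1+\epsilon)+2\epsilon\,(2\|Z'\|+2\epsilon)\le5K\epsilon(1+5K\epsilon).$$

Lemma 4.1(i) gives $d(u,x)\le40K\epsilon\le C\log^6n\,\|g_X\|_P$ for every principal component $u$ of $X$. □

## E. REFERENCES

[1] S. Pinilla, J. Bacca, J.-Y. Tourneret, and H. Arguello, "A smoothing stochastic phase retrieval algorithm for solving random quadratic systems," in *Proc. IEEE Statistical Signal Processing Workshop*, 2018.

[2] E. Candès, T. Strohmer, and V. Voroninski, "PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming," *Comm. Pure Appl. Math.*, vol. 66, 2013.

[3] E. Candès, X. Li, and M. Soltanolkotabi, "Phase retrieval via Wirtinger flow: Theory and algorithms," *IEEE Trans. Inform. Theory*, vol. 61, 2015.

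[4] Y. Chen and E. Candès, "Solving random quadratic systems of equations is nearly as easy as solving linear systems," *Comm. Pure Appl. Math.*, vol. 70, 2017.

[5] Y. S. Tan and R. Vershynin, "Phase retrieval via randomized Kaczmarz: Theoretical guarantees," *Information and Inference*, vol. 8, 2019.

[6] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, vol. 15, 2009.

[7] R. Kueng, H. Rauhut, and U. Terstiege, "Low rank matrix recovery from rank one measurements," *Appl. Comput. Harmon. Anal.*, vol. 42, 2017.

[8] B. Yonel and B. Yazici, "A deterministic theory for exact non-convex phase retrieval," arXiv:2001.02855, 2020.

[9] J. Duchi and F. Ruan, "Solving (most) of a set of quadratic equalities: Composite optimization for robust phase retrieval," *Information and Inference*, vol. 8, 2019.

[10] D. Davis, D. Drusvyatskiy, and C. Paquette, "The nonsmooth landscape of phase retrieval," *IMA J. Numer. Anal.*, vol. 40, 2020.

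[11] L. Ding and A. L. Wang, "Sharpness and well-conditioning of nonsmooth convex formulations in statistical signal recovery," arXiv preprint, 2023.

[12] A. Yurtsever, M. Udell, J. Tropp, and V. Cevher, "Sketchy decisions: Convex low-rank matrix optimization with optimal storage," in *Proc. AISTATS*, 2017.

[13] A. D. McRae, "Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization," arXiv preprint, 2025.

[14] J.-F. Cai, Z. Jin, T. Wu, and R. Xia, "Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns," arXiv:2609.30825, 2026.

[15] G. Huang and S. Li, "PhaseLift for coded diffraction patterns: Optimal sampling rate," arXiv:2608.02450, 2026.

[16] M. Huang and T. Wang, "The Gauss–Newton method for phase retrieval from coded diffraction patterns," arXiv:2610.18021, 2026.

[17] K. Tsuda, G. Rätsch, and M. Warmuth, "Matrix exponentiated gradient updates for on-line learning and Bregman projection," *J. Mach. Learn. Res.*, vol. 6, 2005.

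[18] S. Arora and S. Kale, "A combinatorial, primal-dual approach to semidefinite programs," *J. ACM*, vol. 63, 2016.

[19] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Mach. Learn. Res.*, vol. 2, 2002.

[20] S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak, "Online learning of quantum states," in *Proc. NeurIPS*, 2018.

[21] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Proc. SODA*, 2016.

[22] Y. Cheng and R. Ge, "Non-convex matrix completion against a semi-random adversary," in *Proc. COLT*, 2018.

[23] J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, "Semi-random sparse recovery in nearly-linear time," in *Proc. COLT*, 2023.

[24] S. Sachdeva and N. Vishnoi, "Faster algorithms via approximation theory," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[25] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

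[26] Z. Allen-Zhu, Y. T. Lee, and L. Orecchia, "Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver," in *Proc. SODA*, 2016.

[27] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[28] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
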